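# Demand Inference with High-Dimensional Demographics and Any Number of Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li's limit theorem for constrained debiased estimation of random-coefficient logit demand requires at least $J^6=o(N)$, where $J$ counts products and $N$ counts consumers. I remove every restriction on $J$. Each product in each market may also have an unknown, unrestricted mean utility, even if most products are never purchased. I assume bounded covariates, a fixed number of Gaussian random coefficients, $l_1$-bounded coefficients and debiasing directions, and restricted curvature of the population likelihood. Suppose that $\mathbf s$ of the $d$ taste parameters are active, that $\mathbf s\log(d\vee N)=o(\sqrt N)$, and that there are $o(\sqrt N)$ markets. Then a one-step profile likelihood estimator of finitely many taste parameters is asymptotically normal with the Cramér–Rao variance. Its constrained version has a projected Gaussian limit, and the resulting tests are uniformly valid at and near zero variances. A lower bound, for designs with at least $N^{3/2}$ demographics, shows that the sparsity condition cannot be weakened.

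*Keywords: many products, profile likelihood, debiased machine learning, boundary inference, demand estimation*

## 1 Introduction

The random-coefficient logit (RC-Logit) model is a standard tool for estimating demand for differentiated products. In the framework of Berry et al. (1995), consumer $i$ in market $t$ obtains from product $j$ the utility

$$U_{ij}=\delta_{jt}+X_{ij}'\Pi+(Q_{ij}\odot\nu_i)'\Sigma+\varepsilon_{ij}.\tag{1.1}$$

The mean utility $\delta_{jt}$ absorbs market-level prices and unobserved quality. The vector $X_{ij}$ holds interactions of characteristics with demographics, and $\Sigma$ holds the standard deviations of the random coefficients. Consumer panels raise three difficulties: there are many demographics, there are many products with few or no recorded purchases, and some elements of $\Sigma$ may be zero.

Li (n.d., henceforth Li) proposes a constrained debiased machine learning (CDML) estimator for this model. Li's Theorem 4 shows that it converges to a projected Gaussian vector. That theorem needs choice probabilities of order at least $1/J$, and its rate conditions (Li's Eq. (4.8)) include $J^6=o(N)$. With the first-stage rate in Li's Theorem 1, they require $J^{10}\log^2d=o(N)$ even under bounded sparsity. In addition, its nonsingularity assumption fails when a targeted standard deviation is zero (see Section 2).

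The first contribution of this paper is a limit theorem with no condition on the number of products or on the smallest share (Theorems 2 and 3). It covers Li's exogenous model and the model in which every $\delta_{jt}$ is unknown. The unpenalized, non-sparse nuisance parameter may therefore have dimension far above $N$. Beyond boundedness and curvature (Assumptions 1–3), the theorem needs only

$$\mathbf s\log(d\vee N)=o(\sqrt N)\quad\text{and}\quad T=o(\sqrt N),$$

where $T$ is the number of markets. It holds uniformly as variances approach or equal zero. The estimator is a one-step variant of CDML, and the rates of its nuisance estimators are derived.

The second contribution is a proof of the curvature condition from primitives, with constants free of $J$ (Proposition 1). It applies to one random coefficient on a product characteristic, given one relevant continuous demographic.

The third contribution is a matching lower bound on sparsity (Theorem 4). Li observes in simulations that many demographics can mask random coefficients. In a design that satisfies Assumptions 1–3, I show that no method detects a variance equal to a small multiple of $\mathbf s\log d/N$.

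When the $\delta_{jt}$ are unknown, they absorb the coefficients of variables that are constant across consumers. I do not study the instrumental-variable regression that recovers those coefficients. I also do not claim that the condition on $T$ is sharp.

**Related literature** Berry et al. (2004) study market-level estimators with many products. In the logit case, their asymptotic normality result needs a consumer sample of order $J^2$, although their target includes the coefficients in mean utility. Grieco et al. (2025) combine consumer and product data efficiently for low-dimensional tastes. Jin (2026) debiases a market-level estimator with many controls and fixed $J$. Without random coefficients, product effects resemble the unknown base measure that Ning et al. (2017) remove by pairwise conditioning. That cancellation fails here because the logit denominator lies inside an integral.

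The debiasing step follows Zhang and Zhang (2014), van de Geer et al. (2014), Javanmard and Montanari (2014), and Chernozhukov et al. (2018). Projected Gaussian limits are developed by Andrews (1999). The variance parametrization and the unconstrained one-step update are taken from Ketz (2018, 2019); see also Shedden and Ekvall (2026). Yu et al. (2019) obtain cone-constrained tests in general sparse models under high-level conditions and $\mathbf s^6\log^2d=o(N)$.

The main technical step is to show that the mixed-logit profile likelihood is a smooth functional of the data distribution, with bounds free of $J$. It is motivated by related results for entropic optimal transport (Carlier and Laborde, 2020; Rigollet and Stromme, 2025). I combine it with the interpolation argument of Chassagneux et al. (2022) and Jourdain and Tse (2021), and with a symmetrization in the spirit of Maurer and Pontil (2019).

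**Structure of the paper** Section 2 presents the model. Section 3 profiles out the mean utilities and studies regularized estimation. Section 4 gives the limit theorem, Section 5 the lower bound, and Section 6 concludes. Proofs are in the appendices.

**Notations** For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry. I write $\|x\|_M=(x'Mx)^{1/2}$, and $e_l$ is the $l$-th unit vector. Derivatives at a boundary are one-sided. Positive constants $c,C$ may change between lines. They never depend on $N$, $d$, $T$, the product sets or the mean utilities.

## 2 High-Dimensional RC-Logit Model

Market $t=1,\dots,T$ has $n_t$ consumers and a finite product set $\mathcal J_t$, which includes any outside option. Let $N=\sum_tn_t$. Utilities follow Eq. (1.1), with $X_{ij}\in\mathbb R^p$, $Q_{ij}\in\mathbb R^q$, $\nu_i\sim N(0,I_q)$ and i.i.d. Gumbel errors. Tastes, errors and covariates are mutually independent. The researcher observes $O_i=(Y_i,Z_i)$, where $Y_i$ is the chosen product and $Z_i=(X_{ij},Q_{ij})_{j\in\mathcal J_t}$.

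Let $v=\Sigma\odot\Sigma$, $\theta=(\Pi',v')'$ and $d=p+q$, with $p,q\ge1$. The choice probabilities are

$$s_j(z;\theta,\delta)=\mathbb E\left[\frac{\exp(\delta_j+X_j'\Pi+Q_j'\beta)}{\sum_l\exp(\delta_l+X_l'\Pi+Q_l'\beta)}\right],\qquad\beta=\sqrt v\odot\nu .$$

As in Li, this integral is treated as known exactly. I consider two models together.

- **Model E.** The mean utilities $\delta_{0t}$ are known. Taking $\delta_{0t}=0$ gives the exogenous model of Li's Section 2.
- **Model F.** The mean utilities $\delta_{0t}\in\mathbb R^{\mathcal J_t}$ are unknown and unrestricted. This contains the model of Li's Section 3.

The whole design, including the true parameter $\theta_0$, may change with $N$. Only $q$ and the constants in the assumptions are fixed.

**Assumption 1** (Bounded Data). *The observations are independent, with common law $P_t$ in market $t$. For a known constant $B\ge1$, all entries of $X_{ij}$ and $Q_{ij}$ lie in $[-B,B]$, and*
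$$\theta_0\in\Theta:=\{\Pi:\|\Pi\|_1\le B\}\times[0,B]^q.$$

It matters that $\theta$ contains variances. The probability $s_j$ is even in $\Sigma_k$. At $\Sigma_k=0$, its derivative in $\Sigma_k$ therefore vanishes for all values of the other parameters, and so do its cross derivatives with those parameters. The corresponding coordinate of Li's orthogonal score is identically zero, which contradicts Li's Assumption 8. Ketz (2019) identifies this degeneracy in fixed dimensions. For smooth $f$ whose derivatives grow at most exponentially, however,

$$\frac{\partial}{\partial v_k}\mathbb Ef(\beta)=\frac12\,\mathbb E\frac{\partial^2f}{\partial\beta_k^2}(\beta),\tag{2.1}$$

including at $v_k=0$. Thus the model is smooth in $v$ up to the boundary.

## 3 Modeling Endogeneity with Many Products

Define the profile log-likelihood and the profile Kullback–Leibler divergence by

$$L_N(\theta)=\frac1N\sum_t\sup_{\delta}\sum_{i\text{ in }t}\log s_{Y_i}(Z_i;\theta,\delta),\qquad
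\mathcal K(\theta)=\sum_t\frac{n_t}N\inf_\delta\int\log\frac{s_y(z;\theta_0,\delta_{0t})}{s_y(z;\theta,\delta)}\,dP_t .$$

In Model E, set $\delta=\delta_{0t}$ in place of each optimization. In Model F, a product that is never chosen receives $\delta_j=-\infty$. The regularized maximum likelihood estimator is

$$\hat\theta\in\arg\max_{\theta\in\Theta}\ L_N(\theta)-\lambda\|\Pi\|_1.\tag{3.1}$$

For fixed $v$ this is a concave problem (Lemma 2 in Appendix B).

To see why $J$ plays no role, write $\delta_j=\log m_j+a_j$, where $m_j$ is the market share. The part $\log m_j$ cannot be estimated when $J$ is large. It contributes to the log-likelihood only an additive term free of $\theta$ and the weights of an average in the logit denominator. The remaining part $a_j$ is bounded, and Appendix B shows that it depends smoothly on such averages.

For a probability measure $P$ on a market's sample space, let $m=m(P)$ be the law of $Y$ under $P$ in Model F. In Model E, let $m_j\propto e^{\delta_{0jt}}$ be a probability vector. Put

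$$G(P)=\operatorname{diag}\left(\int\Big(X_yX_y'+\sum_jm_jX_jX_j'\Big)dP,\ I_q\right).$$

Let $G=\sum_t(n_t/N)G(P_t)$, and define $\hat G$ in the same way from the empirical measures $\mathbb P_t$. Finally, let

$$\epsilon_N=\sqrt{\log(d\vee N)/N}+T/N .$$

**Lemma 1.** *Under Assumption 1 there is $C_1=C_1(B,q)$ such that, with probability at least $1-1/N$,*
$$\sup_\Theta\|\nabla(L_N+\mathcal K)\|_\infty\ \vee\ \sup_\Theta\|\nabla^2(L_N+\mathcal K)\|_\infty\ \vee\ \|\hat G-G\|_\infty\le C_1\epsilon_N .$$

Let $S_0$ consist of the support of $\Pi_0$ and all $q$ variance coordinates. Put $\mathbf s=|S_0|$ and $\mathbb C=\{\Delta:\|\Delta_{S_0^c}\|_1\le3\|\Delta_{S_0}\|_1\}$.

**Assumption 2** (Restricted Curvature). *There is a constant $\kappa>0$ such that, whenever $\Delta\in\mathbb C$ and $\theta_0+\Delta\in\Theta$,*
$$\mathcal K(\theta_0+\Delta)\ge\kappa\|\Delta\|_2^2\quad\text{and}\quad\|\Delta\|_G^2\le\kappa^{-1}\|\Delta\|_2^2 .$$

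The first inequality is a population counterpart of Li's Assumption 2, which is imposed on the sample likelihood. The second is automatic when $\mathbf s$ is bounded, because $\|\Delta\|_G^2\le32B^2\mathbf s\|\Delta\|_2^2$ on $\mathbb C$.

**Theorem 1** (Error Bounds). *In either model, suppose that Assumptions 1 and 2 hold and $\lambda\ge2C_1\epsilon_N$. On the event of Lemma 1, $\hat\theta-\theta_0\in\mathbb C$ and*
$$\|\hat\theta-\theta_0\|_2\le\frac{3\sqrt{\mathbf s}\,\lambda}{2\kappa},\qquad\|\hat\theta-\theta_0\|_1\le\frac{6\,\mathbf s\lambda}{\kappa}.$$

By comparison, Li's Corollary 1 has an additional factor $\max_tJ_t$ and counts every nonzero mean utility in the sparsity.

Let $\tilde\ell_t$ be the efficient score for $\theta$ in market $t$. In Model E it is the ordinary score at the truth. In Model F it is that score minus its $L_2(P_t)$ projection on the scores for $\delta_t$. The efficient information is

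$$\mathcal I=\sum_t\frac{n_t}N\int\tilde\ell_t\tilde\ell_t'\,dP_t .$$

Unrestricted mean utilities might be expected to destroy curvature as $J$ grows. In the following basic design, they do not.

**Proposition 1.** *Let Assumption 1 hold with $q=1$, $Q_{ij}=x_{jt}\in[-1,1]$ nonrandom, and $X_{ij}=x_{jt}L_i$ for demographics $L_i\in[-1,1]^p$. Suppose that for some $c_0>0$, in every market:*

*(a) the variance of $x_{jt}$ under weights proportional to $e^{\delta_{0jt}}$ is at least $c_0$;*

*(b) $\operatorname{Var}(L_i)\succeq c_0I$ and $\mathbb E L_iL_i'\preceq c_0^{-1}I$;*

*(c) $|\Pi_{0,1}|\ge c_0$, and $L_{i1}$ has conditional density at least $c_0$ on $[-1,1]$ given the other demographics.*

*Then, in both models, Assumption 2 holds and $\mathcal I\succeq\kappa I$, with $\kappa$ depending only on $B$ and $c_0$.*

## 4 Constrained Debiased Machine Learning

The target $\gamma$ consists of a fixed number of coordinates of $\theta$. Its parameter space $\Gamma$ requires the variance coordinates to be non-negative and leaves the others free.

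**Assumption 3** (Debiasing Directions). *The matrix $\mathcal I$ is nonsingular, and $w_l:=\mathcal I^{-1}e_l$ satisfies $\|w_l\|_1\le\kappa^{-1}$ for every target coordinate $l$.*

This corresponds to the nonsingular score variance and the $l_1$-bounded decorrelation matrix in Li's Assumptions 8 and 9. The vector $w_l$ need not be sparse or estimable in $l_1$-norm. Let $\Omega_N$ be the target block of $\mathcal I^{-1}$. It is the Cramér–Rao variance when all other parameters of the model are unknown.

**Assumption 4** (Rates). *$\mathbf s\log(d\vee N)=o(\sqrt N)$ and $T=o(\sqrt N)$.*

Fix $K\ge2$ and split each market into $K$ equal folds, taking $n_t$ to be a multiple of $K$. Superscripts $(k)$ and $(-k)$ denote quantities computed from fold $k$ and from its complement, each normalized by its own sample size. The mean utilities are profiled out separately in each subsample, so it does not matter that different folds contain different purchased products.

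Set $\lambda=A\epsilon_N$ for a constant $A$. For each $k=1,\dots,K$:

1. Compute $\hat\theta_k$ from Eq. (3.1) with $L^{(-k)}$, and set $\hat H_k=-\nabla^2L^{(-k)}(\hat\theta_k)$.
2. For each target coordinate $l$, let $\hat w_{kl}$ minimize $\|w\|_1$ over $(w,\zeta)$ subject to
$$\big\|\hat H_kw-e_l-(\hat G^{(-k)})^{1/2}\zeta\big\|_\infty\le\lambda,\qquad\|\zeta\|_2\le N^{-1/4}.\tag{4.1}$$

The debiased estimator is

$$\tilde\gamma_l=\frac1K\sum_{k=1}^K\Big[\hat\theta_{k,l}+\hat w_{kl}'\nabla L^{(k)}(\hat\theta_k)\Big].$$

Let $\hat\Omega$ be the symmetric part of the target block of the matrix with columns $K^{-1}\sum_k\hat w_{kl}$. The constrained estimator and the quasi-likelihood ratio (QLR) statistic are

$$\hat\gamma=\arg\min_{\gamma\in\Gamma}\|\gamma-\tilde\gamma\|_{\hat\Omega^{-1}}^2,\qquad
\mathcal M_N(\gamma)=N\Big(\|\gamma-\tilde\gamma\|^2_{\hat\Omega^{-1}}-\|\hat\gamma-\tilde\gamma\|^2_{\hat\Omega^{-1}}\Big).$$

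These objects may be defined arbitrarily if Eq. (4.1) is infeasible or $\hat\Omega$ is not positive definite. The proof shows that both events have vanishing probability.

**Theorem 2** (Efficient Linear Approximation). *In either model, suppose that Assumptions 1–4 hold and that the constant $A$ is sufficiently large, depending only on $(B,q,\kappa)$. Then, for any sequence of product sets,*
$$\sqrt N(\tilde\gamma_l-\gamma_{0,l})=\frac1{\sqrt N}\sum_t\sum_{i\text{ in }t}w_l'\tilde\ell_t(O_i)+o_P(1).$$
*The eigenvalues of $\Omega_N$ are bounded away from zero and infinity, $\hat\Omega-\Omega_N\to_P0$, and*
$$\sqrt N\,\Omega_N^{-1/2}(\tilde\gamma-\gamma_0)\to_dN(0,I).$$

**Theorem 3** (Limiting Distribution). *Suppose that the conditions of Theorem 2 hold.*

*(a) Suppose that $\Omega_N\to\Omega$ and that $\sqrt N\gamma_{0,l}\to\bar v_l\in[0,\infty]$ for each targeted variance. Let $\Gamma(\bar v)=\{\xi:\xi_l\ge-\bar v_l\text{ for these }l\}$ and $\mathcal Z\sim N(0,\Omega)$. Then, jointly,*
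$$\sqrt N(\hat\gamma-\gamma_0)\to_d\xi^*:=\arg\min_{\xi\in\Gamma(\bar v)}\|\xi-\mathcal Z\|_{\Omega^{-1}}^2,\qquad
\mathcal M_N(\gamma_0)\to_d\mathcal M:=\|\mathcal Z\|^2_{\Omega^{-1}}-\|\mathcal Z-\xi^*\|^2_{\Omega^{-1}}.$$

*(b) Fix $\alpha\in(0,1/2)$. Reject $H_0:\gamma_0=\gamma$ when $\mathcal M_N(\gamma)$ exceeds the $(1-\alpha)$-quantile of $\mathcal M$, computed with $\hat\Omega$ and $\bar v_l=\sqrt N\gamma_l$. Under $H_0$ the rejection probability tends to $\alpha$, whether or not the limits in (a) exist.*

The theorems hold along every sequence of designs that satisfies the assumptions with fixed constants. The QLR test and the intervals $\tilde\gamma_l\pm z_{1-\alpha/2}(\hat\Omega_{ll}/N)^{1/2}$ are therefore uniformly valid, wherever the target and nuisance variances lie in $[0,B]$. When every $\bar v_l$ is $0$ or $\infty$, part (a) has the cone-projection form of Li's Theorem 4.

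**Example 1.** Let the target be one variance whose true value is zero. Then $\sqrt N\hat v\to_d\max\{\mathcal Z,0\}$, and hence $N^{1/4}\hat\Sigma\to_d\max\{\mathcal Z,0\}^{1/2}$. The estimated standard deviation converges at rate $N^{-1/4}$.

## 5 Undetectable Random Coefficients

Take the design of Proposition 1 with $B=2$ and any markets and products that satisfy condition (a). Let $L_{i1}$ be uniform on $[-1,1]$, and let $L_{i2},\dots,L_{ip}$ be symmetric signs, all independent. Suppose that

$$p\ge N^{3/2},\qquad\log p\le\sqrt N,\qquad1\le k\le\sqrt{N/\log p}.$$

Fix $v_*\in[0,1]$, and put $b=(c_1\log p/N)^{1/2}$ and $\rho_N=kb^2$. Let $\mathsf P_*$ be the law of the sample under $(\Pi,v)=(e_1,v_*+\rho_N)$. For each $k$-element set $S\subset\{2,\dots,p\}$, let $\mathsf P_S$ be its law under $(e_1+b1_S,v_*)$. The mean utilities are the same under all these laws.

**Theorem 4** (Sharpness of the Sparsity Condition). *For a sufficiently small absolute constant $c_1\in(0,1]$, all these laws satisfy Assumptions 1–3 in both models, with target $v$, $\mathbf s\le k+2$ and $\kappa$ depending only on $c_0$. The total variation distance between $\mathsf P_*$ and the average of the $\mathsf P_S$ tends to zero. Consequently:*

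*(a) If $v_*=0$, any test of $v=0$ with level $\alpha$ under every $\mathsf P_S$ has power at most $\alpha+o(1)$ under $\mathsf P_*$, where $v=c_1k\log p/N$.*

*(b) If $k\log p/\sqrt N$ is bounded away from zero, there is no estimator $\tilde v$ such that $\sqrt N(\tilde v-v)$ is asymptotically centered normal, with bounded variance, along every sequence of these laws.*

The permitted range includes $k\asymp\sqrt N/\log p$. Hence the first $o(\sqrt N)$ in Assumption 4 cannot be replaced by $O(\sqrt N)$, for any estimator, even with known mean utilities.

## 6 Conclusion

Under boundedness and restricted curvature, the number of products places no limit on efficient inference for demographic coefficients and taste variances. This remains true when every product has its own unknown mean utility and when variances are zero. The remaining rate conditions concern sparsity and the number of markets, and the sparsity condition is sharp. Relaxing the condition on markets, and treating the instrumental-variable stage, are left for future work.

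## References

Andrews, D. W. K. 1999. "Estimation When a Parameter Is on a Boundary." *Econometrica* 67.

Berry, S., J. Levinsohn, and A. Pakes 1995. "Automobile Prices in Market Equilibrium." *Econometrica* 63.

Berry, S., O. Linton, and A. Pakes 2004. "Limit Theorems for Estimating the Parameters of Differentiated Product Demand Systems." *Review of Economic Studies* 71.

Brascamp, H. J., and E. H. Lieb 1976. "On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems." *Journal of Functional Analysis* 22.

Cai, T. T., and Z. Guo 2017. "Confidence Intervals for High-Dimensional Linear Regression: Minimax Rates and Adaptivity." *Annals of Statistics* 45.

Carlier, G., and M. Laborde 2020. "A Differential Approach to the Multi-Marginal Schrödinger System." *SIAM Journal on Mathematical Analysis* 52.

Chassagneux, J.-F., L. Szpruch, and A. Tse 2022. "Weak Quantitative Propagation of Chaos via Differential Calculus on the Space of Measures." *Annals of Applied Probability* 32.

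Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins 2018. "Double/Debiased Machine Learning for Treatment and Structural Parameters." *Econometrics Journal* 21.

Grieco, P., C. Murry, J. Pinkse, and S. Sagl 2025. "Optimal Estimation of Discrete Choice Demand Models with Consumer and Product Data." NBER Working Paper 33397.

Hoeffding, W. 1963. "Probability Inequalities for Sums of Bounded Random Variables." *Journal of the American Statistical Association* 58.

Javanmard, A., and A. Montanari 2014. "Confidence Intervals and Hypothesis Testing for High-Dimensional Regression." *Journal of Machine Learning Research* 15.

Jin, H. 2026. "Estimation of BLP Models with High-Dimensional Controls." arXiv:2605.01594.

Jourdain, B., and A. Tse 2021. "Central Limit Theorem over Non-Linear Functionals of Empirical Measures." *Electronic Journal of Probability* 26; arXiv:2002.01458.

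Ketz, P. 2018. "Subvector Inference When the True Parameter Vector May Be Near or at the Boundary." *Journal of Econometrics* 207.

Ketz, P. 2019. "On Asymptotic Size Distortions in the Random Coefficients Logit Model." *Journal of Econometrics* 212.

Li, T. n.d. "Demand Estimation with High-Dimensional Consumer Demographics." Working paper, University of North Carolina at Chapel Hill.

Maurer, A., and M. Pontil 2019. "Uniform Concentration and Symmetrization for Weak Interactions." arXiv:1902.01911.

Negahban, S., P. Ravikumar, M. Wainwright, and B. Yu 2012. "A Unified Framework for High-Dimensional Analysis of M-Estimators with Decomposable Regularizers." *Statistical Science* 27.

Ning, Y., T. Zhao, and H. Liu 2017. "A Likelihood Ratio Framework for High-Dimensional Semiparametric Regression." *Annals of Statistics* 45.

Rigollet, P., and A. Stromme 2025. "On the Sample Complexity of Entropic Optimal Transport." *Annals of Statistics* 53.

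Shedden, M., and K. O. Ekvall 2026. "Near-Boundary Asymptotics for Profile Score Statistics." arXiv:2610.33912.

van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure 2014. "On Asymptotically Optimal Confidence Regions and Tests for High-Dimensional Models." *Annals of Statistics* 42.

Vershynin, R. 2018. *High-Dimensional Probability.* Cambridge University Press.

Verzelen, N., and E. Gassiat 2018. "Adaptive Estimation of High-Dimensional Signal-to-Noise Ratios." *Bernoulli* 24.

Yu, M., V. Gupta, and M. Kolar 2019. "Constrained High Dimensional Statistical Inference." arXiv:1911.07319.

Zhang, C.-H., and S. Zhang 2014. "Confidence Intervals for Low Dimensional Parameters in High Dimensional Linear Models." *Journal of the Royal Statistical Society B* 76.

## A Proof of Main Results

These proofs use Lemmas 2–6 of Appendix B, which does not depend on this appendix.

### A.1 Proof of Lemma 1

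By Lemma 4, the first and second partial derivatives of the functional $\Lambda$ in Eq. (B.2) are regular. So are the entries of $G(P)$. Apply Lemma 5(b) to these at most $3d^2$ functionals with $x=\log(3d^2N)$, and take a union bound. □

### A.2 Proof of Theorem 1

The argument is that of Negahban et al. (2012), with the uniform gradient bound in place of convexity. Let $\Delta=\hat\theta-\theta_0$. Optimality, Lemma 1 and $\mathcal K(\theta_0)=0$ give

$$0\le\mathcal K(\hat\theta)\le\frac\lambda2\|\Delta\|_1+\lambda\big(\|\Delta_{S_0}\|_1-\|\Delta_{S_0^c}\|_1\big)=\frac{3\lambda}2\|\Delta_{S_0}\|_1-\frac\lambda2\|\Delta_{S_0^c}\|_1 .$$

Hence $\Delta\in\mathbb C$, and Assumption 2 gives $\kappa\|\Delta\|_2^2\le\frac32\lambda\sqrt{\mathbf s}\|\Delta\|_2$. Finally, $\|\Delta\|_1\le4\sqrt{\mathbf s}\|\Delta\|_2$ on $\mathbb C$. □

### A.3 Proof of Proposition 1

The upper bound in Assumption 2 follows from (b). Both $\mathcal K$ and $\mathcal I$ are averages over markets and are at least as large in Model E as in Model F. It therefore suffices to treat one market in Model F. If a log-likelihood ratio $\Upsilon$ is bounded, then the divergence $\mathbb E(e^\Upsilon-1-\Upsilon)$ is within constant factors of $\mathbb E\Upsilon^2$. All ratios below are bounded, by Lemma 3 and Eq. (B.1).

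**Step 1: one demographic.** Let $p=1$, with $L=u$ uniform on $[-1,1]$ and coefficient $\pi$. I claim that $\mathcal K(\theta)\ge c\|\theta-\theta_0\|_2^2$ uniformly over such designs. If not, there is a sequence of designs and parameters with $\mathcal K_n=o(\|\Delta_n\|_2^2)$ and $\Delta_n=\theta_n-\theta_{0n}\ne0$.

Let $\mu_{0n}$ and $\mu_n$ be the laws of $x_j$ under the normalized weights $e^{\delta_j}$, at the true and at the profiled mean utilities. By Lemma 4, the log ratio of these weights is at most $C\|\Delta_n\|_2$ in absolute value. Therefore

$$c\mu_{0n}\le\mu_n\le C\mu_{0n},\qquad|\sigma_n|\le C\mu_{0n},\quad\text{where }\sigma_n=(\mu_n-\mu_{0n})/\|\Delta_n\|_2 .$$

Pass to a subsequence along which the parameters converge, the three measures converge weakly, and $\Delta_n/\|\Delta_n\|_2\to(\dot\pi,\dot v)\ne0$. The limits $\mu_0,\mu,\sigma$ satisfy the same inequalities. By (a), the support of $\mu_0$ has endpoints $x_-<x_+$.

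Define

$$H(x,u;\pi,v,\mu)=\log\mathbb E\frac{e^{x\tau}}{\int e^{x'\tau}d\mu(x')},\qquad\tau=\pi u+\sqrt v\,\nu .$$

Let $g_n$ be the difference of $H$ between $(\pi_n,v_n,\mu_n)$ and $(\pi_{0n},v_{0n},\mu_{0n})$, divided by $\|\Delta_n\|_2$. Differentiate along the segment joining these triples, using Eq. (2.1). Dominated convergence shows that $g_n\to g$ uniformly on compact sets, where

$$g(x,u)=\int_0^1\mathbb E^\omega_{x,u}\Big[\dot\pi u\big(x-\bar x(\tau)\big)+\frac{\dot v}2\big\{(x-\bar x(\tau))^2-\bar x'(\tau)\big\}-f(\tau)\Big]d\omega .$$

Here $(\pi_\omega,v_\omega,\mu_\omega)$ is the limiting segment, and

$$\bar x(\tau)=\frac{\int xe^{x\tau}d\mu_\omega}{\int e^{x\tau}d\mu_\omega},\qquad f(\tau)=\frac{\int e^{x\tau}d\sigma}{\int e^{x\tau}d\mu_\omega}.$$

The expectation $\mathbb E^\omega_{x,u}$ reweights $\nu$ by the integrand in $H$. The logarithm of that integrand is 2-Lipschitz in $\tau$, so the reweighted density is at most $Ce^{C|\nu|-\nu^2/2}$, uniformly in $u$.

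The log-likelihood ratio for product $j$ equals $\|\Delta_n\|_2\,g_n(x_j,u)$ plus a term free of $u$. Hence

$$\mathcal K_n\ge c\|\Delta_n\|_2^2\int\operatorname{Var}_u g_n(x,u)\,d\mu_{0n}(x).$$

It follows that $g(x_\pm,\cdot)$ are constant on $[-1,1]$.

These two functions are real analytic on $\mathbb R$. Indeed, if $\lim\Delta_n\ne0$, then $g$ is a multiple of a difference of two functions $H$. Otherwise its integrand does not depend on $\omega$. In both cases $g$ is built from Gaussian convolutions or, at zero variance, from Laplace transforms, with positive denominators. Thus $g(x_+,u)-g(x_-,u)$ is constant on $\mathbb R$.

As $\tau\to\pm\infty$, we have $\bar x(\tau)\to x_\pm$ and $\bar x'(\tau)\to0$. Also $f$ is bounded and $|f'|\le C\sqrt{\bar x'}\to0$, because $f'$ is the tilted covariance of $x$ with the bounded density $d\sigma/d\mu_\omega$. Since $\pi_0\ne0$, the slope $\pi_\omega$ vanishes for at most one $\omega$.

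Divide the constant difference by $u$ and let $u\to\infty$. This gives $\dot\pi(x_+-x_-)=0$, so $\dot\pi=0$ and $\pi_\omega\equiv\pi_0$. As $\pi_0u\to\pm\infty$, the difference then tends to $\mp\dot v(x_+-x_-)^2/2$. The two limits must agree, so $\dot v=0$, a contradiction.

**Step 2: the variance.** For general $p$, condition on $L_2,\dots,L_p$ and absorb their contribution into the mean utilities. This changes the true weights by bounded factors, so (a) holds with a smaller constant. Minimizing over $\delta$ separately for each conditioning value can only reduce the divergence. Step 1 and (c) therefore give $\mathcal K(\theta)\ge c(v-v_0)^2$.

**Step 3: the coefficients.** Let $\delta$ be the profiled mean utility at $\theta$. Replacing $v$ by $v_0$ changes the log-likelihood ratio by at most $C|v-v_0|$. By Step 2, the divergence at $(\Pi,v_0,\delta)$ is then at most $C\mathcal K(\theta)$.

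Along the segment from the truth to $(\Pi,v_0,\delta)$, the divergence starts with zero value and zero derivative. Lemma 2 bounds its endpoint value below by

$$c\,\mathbb E\operatorname{Var}_m\big(\delta_j-\delta_{0j}+x_jL'(\Pi-\Pi_0)\big)\ge c\operatorname{Var}_m(x_j)\operatorname{Var}\big(L'(\Pi-\Pi_0)\big).$$

By (a) and (b), this is at least $c\|\Pi-\Pi_0\|_2^2$. Thus $\mathcal K(\theta)\ge c\|\theta-\theta_0\|_2^2$ on $\Theta$.

Apply this conclusion with $B+1$ in place of $B$. For every direction $x$, either $x$ or $-x$ is then feasible at $\theta_0$. Lemma 6 gives $x'\mathcal Ix\ge2c\|x\|_2^2$. □

### A.4 Proof of Theorem 2

Fix a fold $k$ and a target coordinate $l$. Write $\hat\theta,\hat H,\hat w,\hat G$ for the training-sample quantities, $w=w_l$, and $\Delta=\hat\theta-\theta_0$. Put $\eta_N=\sqrt{\mathbf s}\,\epsilon_N$. Assumption 4 gives $\eta_N=o(N^{-1/4})$ and $\mathbf s\epsilon_N=o(1)$.

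Every subsample has the same market weights as the full sample, and hence the same $\mathcal K$ and $G$. Work on the event of Lemma 1 for the training sample, whose probability tends to one. Theorem 1 and Assumption 2 give

$$\|\Delta\|_1\le C\mathbf s\epsilon_N,\qquad\|\Delta\|_G\le C\eta_N,\qquad\|\Delta\|_{\hat G}^2\le\|\Delta\|_G^2+C\epsilon_N\|\Delta\|_1^2\le C\eta_N^2.\tag{A.1}$$

Summing Eq. (B.6) over markets and applying Cauchy–Schwarz gives, throughout $\Theta$,

$$|\nabla^3\mathcal K[x_1,x_2,x_3]|\le C\|x_1\|_G\|x_2\|_G\|x_3\|_1.\tag{A.2}$$

The same bound holds for $L^{(-k)}$ with $\hat G$ in place of $G$.

**Step 1: feasibility.** By comparing support functions, a vector $w^\circ$ is feasible in Eq. (4.1) if and only if

$$|x'(\hat Hw^\circ-e_l)|\le\lambda\|x\|_1+N^{-1/4}\|x\|_{\hat G}\quad\text{for all }x.\tag{A.3}$$

Let $H_0=-\nabla^2L^{(-k)}(\theta_0)$. Lemmas 1 and 6 give $\|H_0-\mathcal I\|_\infty\le C\epsilon_N$. Since $\mathcal Iw=e_l$,

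$$|x'(\hat Hw-e_l)|\le|x'(H_0-\mathcal I)w|+|x'(\hat H-H_0)w|\le C\kappa^{-1}\epsilon_N\|x\|_1+C\eta_N\|x\|_{\hat G}.$$

The first constant does not depend on $A$. Thus $w$ is feasible for large $A$ and $N$, and consequently $\|\hat w\|_1\le\kappa^{-1}$.

**Step 2: bias.** Lemma 6 gives $\nabla\mathcal K(\theta_0)=0$. Expanding around $\hat\theta$ and using Eq. (A.2),

$$\hat w'\nabla\mathcal K(\hat\theta)=\hat w'\nabla^2\mathcal K(\hat\theta)\Delta+O(\eta_N^2).$$

By Lemma 1, replacing $\nabla^2\mathcal K(\hat\theta)$ with $\hat H$ costs $O(\epsilon_N\|\Delta\|_1)=O(\eta_N^2)$. Eq. (A.3) with $x=\Delta$, together with Eq. (A.1), now gives

$$\hat w'\nabla\mathcal K(\hat\theta)=\Delta_l+O(\eta_N^2+N^{-1/4}\eta_N)=\Delta_l+o(N^{-1/2}).\tag{A.4}$$

**Step 3: the debiasing direction.** Eq. (A.3) gives $\|\hat H\hat w-e_l\|_\infty\le\lambda+CN^{-1/4}$. Also $\|\hat H-\mathcal I\|_\infty\le C(\epsilon_N+\|\Delta\|_1)$. Therefore $\|\mathcal I(\hat w-w)\|_\infty=o(1)$. Because all the vectors involved have bounded $l_1$-norm,

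$$\|\hat w-w\|_{\mathcal I}^2=o(1),\qquad e_{l'}'(\hat w-w)=w_{l'}'\mathcal I(\hat w-w)=o(1)\tag{A.5}$$

for every target coordinate $l'$. The second statement proves $\hat\Omega-\Omega_N\to_P0$.

**Step 4: linearization.** Condition on the training sample. Let $\tilde\ell_t(\cdot;\theta)$ be the centered kernel of Lemma 6. Lemma 5(a), applied to $\hat w'\nabla\Lambda$ on fold $k$, gives

$$\hat w'\nabla L^{(k)}(\hat\theta)=-\hat w'\nabla\mathcal K(\hat\theta)+\frac KN\sum_{i\text{ in fold }k}\hat w'\tilde\ell_t(O_i;\hat\theta)+O_P(T/N),$$

where $t$ is the market of consumer $i$. The differences $\hat w'\tilde\ell_t(O_i;\hat\theta)-w'\tilde\ell_t(O_i)$ are conditionally independent with mean zero. By Lemma 6 and Eq. (A.5), their average variance is at most

$$C\|\Delta\|_1^2+2\|\hat w-w\|_{\mathcal I}^2=o(1).$$

Their average is therefore $o_P(N^{-1/2})$. Combine this with Eq. (A.4) and $T=o(\sqrt N)$, and average over folds. The stated expansion follows.

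**Step 5: normality.** The summands $(w_l'\tilde\ell_t(O_i))_l$ are independent, centered and bounded, with average covariance $\Omega_N$. Assumption 3 bounds $\Omega_N$ from above. Since $\Omega_N\succeq(\mathcal I_{\gamma\gamma})^{-1}$ and $\mathcal I$ has bounded entries, $\Omega_N$ is also bounded from below. The Lindeberg central limit theorem completes the proof. □

### A.5 Proof of Theorem 3

The vector $\sqrt N(\hat\gamma-\gamma_0)$ is the projection of $\sqrt N(\tilde\gamma-\gamma_0)$ on $\Gamma(\bar v_N)$, where $\bar v_{N,l}=\sqrt N\gamma_{0,l}$. This projection is jointly continuous in the point, the positive definite metric and $\bar v$. Continuity includes infinite coordinates: the set contains zero, so the projection is no longer than the point, and distant constraints are inactive. Theorem 2 and the continuous mapping theorem give (a).

For (b), write

$$\mathcal M=\max_{\xi\in\Gamma(\bar v)}\{2\mathcal Z'\Omega^{-1}\xi-\xi'\Omega^{-1}\xi\}.$$

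This is a continuous, convex, unbounded function of $\mathcal Z$ with minimum zero. Its positive level sets are boundaries of convex sets and so have measure zero. Its distribution function is thus continuous and strictly increasing on $(0,\infty)$. Since $\Gamma(\bar v)$ contains a ray from the origin, $\Pr(\mathcal M=0)\le1/2$.

The $(1-\alpha)$-quantile is therefore positive and continuous in $(\Omega,\bar v)$. Every subsequence has a further subsequence to which (a) applies, and along it the rejection probability tends to $\alpha$. □

### A.6 Proof of Theorem 4

The construction adapts the sparse-mixture arguments of Cai and Guo (2017) and Verzelen and Gassiat (2018) for linear regression. Note that $kb\le1$ and $\rho_N\le1$.

**Step 1: the assumptions.** Assumption 1 is immediate. Proposition 1 gives Assumption 2 and $\mathcal I\succeq cI$. It remains to bound $w=\mathcal I^{-1}e_v$ under $\mathsf P_S$. The same argument with $S=\emptyset$ covers $\mathsf P_*$.

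The score for $\Pi_l$ is $L_l$ times a function of $(Y,L'\Pi)$. For $l\notin S\cup\{1\}$, it is orthogonal to all other scores, including those for $\delta$. Hence $w$ is supported on $S\cup\{1,v\}$. By symmetry it takes a common value $w_S$ on $S$. Its coordinates $w_1$ and $w_v$ are bounded.

The efficient scores for $\Pi_1$ and $v$ add to the ordinary scores a mean-utility score, in a direction that is bounded in sup-norm by Lemma 4. By Eqs. (B.1) and (B.4), they are bounded functions of $(Y,L_1,L'\Pi)$ that are $C$-Lipschitz in $L'\Pi$. The same holds for $h_Y$ and for the function multiplying $L_l$ in the score for $\Pi_l$.

For $l\in S$, the entries $\mathcal I_{l1}$ and $\mathcal I_{lv}$ thus have the form $\mathbb E[L_l\,g(L_1,L'\Pi)]$, with $g$ being $C$-Lipschitz in its second argument. Averaging over the sign $L_l$ bounds them by $Cb$. Summing the equations $(\mathcal Iw)_l=0$ over $l\in S$ gives

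$$ck|w_S|\le|w_S|\,1_S'\mathcal I1_S\le Ckb.$$

Therefore $\|w\|_1\le C(1+kb)\le C$.

**Step 2: total variation.** Condition on $L_1$ in one market. Write $m_yf_y(\zeta)$ for the probability of choice $y$ when the mean taste is $L_1+\zeta$ and the variance is $v_*$. Here $m$ is the probability vector proportional to $e^{\delta_0}$. The function $f_y$ and its first four derivatives are bounded by $Ce^{2|\zeta|}$, and $f_y\ge ce^{-2|\zeta|}$, with absolute constants.

Put $\zeta_S=b\sum_{l\in S}L_l$, $\bar f_y=\mathbb Ef_y(\zeta_S)$ and $f_y^*=\mathbb Ef_y(\sqrt{\rho_N}\nu)\ge c$. Under $\mathsf P_*$ the choice probability is $m_yf_y^*$. Replace the signs in $\zeta_S$ by standard normals one at a time. Their first three moments agree, so Taylor's theorem gives $|\bar f_y-f_y^*|\le Ckb^4\le Cb^3$.

Given the signs in $S\cap S'$, the variables $f_y(\zeta_S)$ and $f_y(\zeta_{S'})$ are independent. Their common conditional mean is a $C$-Lipschitz function of $\zeta_{S\cap S'}$. Their covariance is thus at most $Cb^2|S\cap S'|$. Since $\sum_ym_y\bar f_y=\sum_ym_yf_y^*=1$,

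$$\sum_ym_y\frac{\mathbb E[f_y(\zeta_S)f_y(\zeta_{S'})]}{f_y^*}\le1+Cb^6+Cb^2|S\cap S'|.$$

Let $S,S'$ be independent and uniform. The $\chi^2$ divergence of the mixture from $\mathsf P_*$ satisfies

$$1+\chi^2\le e^{CNb^6}\,\mathbb E\,p^{Cc_1|S\cap S'|}.$$

Here $Nb^6\le N^{-1/2}$. Choose $c_1$ so that $Cc_1\le1/4$. Sampling with replacement can only increase the mean of a convex function of the sum (Hoeffding, 1963, Theorem 4). The expectation is therefore at most $\exp\{k^2p^{1/4}/(p-1)\}$, which tends to one because $k^2\le N\le p^{2/3}$. The total variation distance tends to zero, and (a) follows.

**Step 3: part (b).** Now $\sqrt N\rho_N\ge c$. Suppose such an estimator exists, and consider the event $\{\tilde v\le v_*+\rho_N/2\}$. For large $N$ and some $c'>0$, it has probability at most $1/2-c'$ under $\mathsf P_*$. Choosing the least favorable $S$ for each $N$ shows that it has probability at least $1/2+c'$ under every $\mathsf P_S$. This contradicts Step 2. □

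## B Auxiliary Results

Assumption 1 is maintained. Within a market, $P$ denotes any probability measure on product labels and bounded covariates, and $m=m(P)$. In particular, $P$ may be empirical and $m$ may have zeros.

### B.1 Concavity and the Profiled Mean Utilities

For $a\in\mathbb R^{\mathcal J}$, define

$$r_j=\frac{\exp(a_j+X_j'\Pi+Q_j'\beta)}{\sum_lm_l\exp(a_l+X_l'\Pi+Q_l'\beta)},\qquad h_{j_1\dots j_k}(z)=\mathbb E[r_{j_1}\cdots r_{j_k}].$$

If $e^{\delta_j}=m_je^{a_j}$, then $s_j=m_jh_j$. If $\max a-\min a\le C$, then $|\log r_j|\le C(1+\|\beta\|_1)$, and so

$$C_k^{-1}\le h_{j_1\dots j_k}\le C_k.\tag{B.1}$$

Let $M(\theta,a,P)=\int\log h_y(z)\,dP(y,z)$. Put $\Lambda(\theta,P)=\sup_aM(\theta,a,P)$ in Model F, and $\Lambda(\theta,P)=M(\theta,0,P)$ in Model E. Giving an unchosen product zero weight can only raise the likelihood. Hence, up to terms free of $\theta$,

$$L_N(\theta)=\sum_t\frac{n_t}N\Lambda(\theta,\mathbb P_t),\qquad-\mathcal K(\theta)=\sum_t\frac{n_t}N\Lambda(\theta,P_t).\tag{B.2}$$

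**Lemma 2.** *For every $y$, $z$, $\theta\in\Theta$ and $\xi\in\mathbb R^{\mathcal J}$,*
$$-\nabla_a^2\log h_y(z)[\xi,\xi]\ge c\operatorname{Var}_m(\xi),$$
*where $c>0$ depends only on $B$, $q$ and an upper bound on $\max a-\min a$.*

*Proof.* Let $\psi_j=m_jr_j$, which is a probability vector for each $\nu$. Let $\mathbb E_y$ refer to the density of $\nu$ proportional to $r_ye^{-\|\nu\|^2/2}$. Differentiation gives

$$-\nabla_a^2\log h_y[\xi,\xi]=\mathbb E_y\operatorname{Var}_\psi(\xi)-\operatorname{Var}_y(\psi'\xi).$$

The Brascamp–Lieb inequality (1976, Theorem 4.1) states that $\operatorname{Var}f\le\mathbb E[\nabla f'(\nabla^2U)^{-1}\nabla f]$ under a density proportional to $e^{-U}$ with $\nabla^2U\succ0$. Here $\nabla^2U=I+W$, where $W=\operatorname{Var}_\psi(\sqrt v\odot Q)\preceq qB^3I$.

The gradient of $\psi'\xi$ in $\nu$ is $\chi=\operatorname{Cov}_\psi(\sqrt v\odot Q,\xi)$. Cauchy–Schwarz gives $\chi\chi'\preceq\operatorname{Var}_\psi(\xi)W$, and hence

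$$\chi'(I+W)^{-1}\chi\le\frac{qB^3}{1+qB^3}\operatorname{Var}_\psi(\xi).$$

The negative Hessian is therefore at least $(1+qB^3)^{-1}\mathbb E_y\operatorname{Var}_\psi(\xi)$. Finally, $\operatorname{Var}_\psi(\xi)\ge(\min_jr_j)\operatorname{Var}_m(\xi)$ and $\mathbb E_y\min_jr_j\ge c$. □

For fixed $z$, a change $\Delta$ in $\Pi$ acts as the change $\xi_j=X_j'\Delta$ in $a$. The lemma thus also gives joint concavity in $(a,\Pi)$.

In Model F, let $D=\operatorname{diag}(m)$ and, for every $j\in\mathcal J$, put

$$F_j(a,\theta,P)=\int\frac{h_{yj}}{h_y}\,dP-1+\sum_lm_la_l .$$

**Lemma 3.** *The system $F=0$ has a unique solution $a(\theta,P)$. It maximizes $M$, and $\|a(\theta,P)\|_\infty\le C$. At this solution,*
$$\nabla_aF=I-VD,\qquad V_{jl}=\int\Big(\frac{2h_{yjl}}{h_y}-\frac{h_{yj}h_{yl}}{h_y^2}\Big)dP-1.\tag{B.3}$$
*This matrix has inverse $I+RD$, where $R=(I-VD)^{-1}V$ satisfies $\|R\|_\infty\le C$.*

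*Proof.* The function $M$ depends only on the coordinates of $a$ in the support of $m$, and it is invariant to adding a constant. It differs by a bounded amount from $\sum m_ja_j-\log\sum m_je^{a_j}$. Modulo constants, it is therefore coercive, and it is strictly concave by Lemma 2. It has a unique maximizer on the support with $\sum m_ja_j=0$.

We have $\partial M/\partial a_j=m_j(1-\int h_{yj}/h_y\,dP)$. Also $\sum_jm_jF_j=\sum_jm_ja_j$, because $\sum_jm_jr_j=1$. The equations $F_j=0$ on the support thus characterize the normalized maximizer. Off the support, $a_j$ enters only its own equation, through a factor $e^{a_j}$, and is uniquely determined.

For every $a$, the ratio $h_{yj}/h_y$ lies within constant factors of $e^{a_j}/\sum_lm_le^{a_l}$. Its integral equals one at the solution. This bounds $\max a-\min a$, and the normalization then bounds $\|a\|_\infty$.

Eq. (B.3) follows from $\partial r_j/\partial a_l=r_j(1\{j=l\}-m_lr_l)$, and Eq. (B.1) gives $\|V\|_\infty\le C$. By Lemma 2,

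$$\xi'D(I-VD)\xi=-\nabla_a^2M[\xi,\xi]+(m'\xi)^2\ge c\|\xi\|_{L_2(m)}^2 .$$

Thus $R_{\cdot l}=V_{\cdot l}+VDR_{\cdot l}$ has a solution on the support with bounded $L_2(m)$ norm. The same equation extends this solution to all products and bounds every coordinate. Direct multiplication gives $(I-VD)(I+RD)=I$. □

### B.2 Derivatives of the Profile Likelihood

A *kernel* is a function $b(\cdot\,;\theta,P)$ of finitely many arguments, possibly none. Each argument is a product label $j$ or an observation $o=(y,z)$. To *integrate* an argument means to integrate a label against $m(P)$ or an observation against $P$.

A kernel is *regular of order* $0$ if it is bounded by $C$. It is regular of order $k+1$ if it is bounded, is continuously differentiable in $\theta$ and along segments of probability measures, and satisfies the following conditions.

1. Each $\partial b/\partial v_i$ is regular of order $k$.
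2. The gradient $\nabla_\Pi b$ is a sum of at most $C$ terms. Each term is obtained from $b^\circ X_j(z)$ by integrating at most $C$ additional arguments. Here $b^\circ$ is regular of order $k$, and $j$ and $z$ come from the original or additional arguments. The label $j$ may be the $y$-component of an observation.
3. The derivative in the direction $P'-P$ is $\int\dot b(\cdot,o)\,d(P'-P)(o)$, for a kernel $\dot b$ that is regular of order $k$.

A kernel is *regular* if it is regular of every order. The constants may depend on $B$, $q$, the order and the number of arguments.

Bounded functions free of $(\theta,P)$ are regular. By induction and the chain rule, each order is preserved by sums, products, identification of arguments, and smooth maps on a compact range. It is also preserved by integration. For instance, the measure derivative of $\int b(o)\,dP(o)$ has kernel $b(o')+\int\dot b(o,o')\,dP(o)$. Finally, if $b$ is regular, then so is $x'\nabla_\theta b$, uniformly over $\|x\|_1\le1$, because the covariates are bounded.

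**Lemma 4.** *In both models $\Lambda$ is regular. In Model F, so is the kernel $j\mapsto a_j(\theta,P)$.*

*Proof.* For a variation of $(a,\Pi,m)$, put $\xi_j=da_j+X_j'd\Pi$. Then

$$dh_{j_1\dots j_k}=h_{j_1\dots j_k}\sum_{i=1}^k\xi_{j_i}-k\sum_lh_{j_1\dots j_kl}\,(m_l\xi_l+dm_l).\tag{B.4}$$

Moreover, $\partial r_j/\partial\beta_i=r_j(Q_{j,i}-\sum_lm_lr_lQ_{l,i})$. By Eq. (2.1), a partial derivative of $h_{j_1\dots j_k}$ in $v_i$ is therefore a finite sum of $m$-integrals of functions $h$ with at most two more indices, multiplied by coordinates of $Q$. In Model E, $a$ and $m$ are fixed, and these formulas prove the claim by induction.

In Model F, the map $F$ is smooth in $(a,\theta)$ and along segments of measures, up to the boundary. By Lemma 3 and the implicit function theorem, so is $a(\theta,P)$. Writing $\partial F$ for a derivative at fixed $a$, we have

$$da=-(I+RD)\,\partial F,\qquad dR=(I+RD)\,dV\,(I+DR)+R\,dD\,R.\tag{B.5}$$

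Each multiplication through $D$ is an integration against $m$. Each occurrence of $dD$ or $dm$ is an integration against the variation of $P$.

By Lemma 3 and Eq. (B.1), the kernels $a$, $R$ and all the $h$'s evaluated at $a(\theta,P)$ are regular of order $0$. Suppose they are regular of order $n$. The formulas for $dh$ show that $\partial F$ has the forms 1–3, with kernels of order $n$. The first identity in Eq. (B.5) then shows that $a$ has order $n+1$. The formulas for $dh$ next show that all the $h$'s, and hence $V$, have order $n+1$. The second identity gives the same for $R$. This completes the induction, and $\Lambda=\int\log h_y\,dP$ is regular. □

A consequence is

$$|\nabla^3\Lambda(\theta,P)[x_1,x_2,x_3]|\le C\|x_1\|_{G(P)}\|x_2\|_{G(P)}\|x_3\|_1.\tag{B.6}$$

To see this, differentiate the regular kernel $x_3'\nabla\Lambda/\|x_3\|_1$ twice, using conditions 1 and 2. Each resulting term integrates a bounded kernel times two factors. For $i=1,2$, the $i$-th factor is either a variance coordinate of $x_i$ or an index $X_j(z)'x_{i,\Pi}$.

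The pair $(j,z)$ has law $P$ or $m\otimes P_Z$, where $P_Z$ is the law of the covariates. In Model F this holds because $m$ is the law of $Y$. In Model E it holds because only one observation is ever integrated. Cauchy–Schwarz now gives Eq. (B.6).

### B.3 Linearization and Concentration

**Lemma 5.** *Let $\Phi_1,\dots,\Phi_T$ be regular kernels without arguments, with common constants. Put*
$$\Xi(\theta)=\sum_t\frac{n_t}N\big[\Phi_t(\theta,\mathbb P_t)-\Phi_t(\theta,P_t)\big],$$
*and let $\phi_t(\cdot;\theta)$ be $\dot\Phi_t(\cdot;\theta,P_t)$ centered under $P_t$.*

*(a) For each $\theta\in\Theta$, $\ \mathbb E\big|\Xi(\theta)-N^{-1}\sum_t\sum_{i\text{ in }t}\phi_t(O_i;\theta)\big|\le CT/N$.*

*(b) For $x>0$, with probability at least $1-e^{-x}$, $\ \sup_\Theta|\Xi|\le C\{\sqrt{(\log d+x)/N}+T/N\}$.*

*Proof.* (a) Fix a market with $n$ observations and law $P$, and suppress $\theta$. Let $\iota_o$ be the point mass at $o$, and put

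$$P^{(i)}=\frac1n\Big\{\sum_{k\le i}\iota_{O_k}+(n-i)P\Big\}.$$

Taylor's theorem and regularity give

$$\Phi(P^{(i)})-\Phi(P^{(i-1)})=\frac1n\int\dot\Phi(o;P^{(i-1)})\,d(\iota_{O_i}-P)(o)+O(n^{-2}).$$

The leading terms are martingale differences bounded by $C/n$. Hence $\mathbb E|\Phi(P^{(i)})-\Phi(P)|^2\le C/n$ for all $i$. The same argument applies to $\dot\Phi(o;\cdot)$, uniformly in $o$.

Now replace $P^{(i-1)}$ by $P$ in the leading terms. Since $O_i$ is independent of $P^{(i-1)}$, this changes their sum by a martingale with second moment at most $n\cdot n^{-2}\cdot C/n$. The total remainder in this market thus has mean absolute value at most $C/n$. Weighting by $n/N$ and summing over markets proves (a).

(b) Part (a) gives $\sup_\Theta|\mathbb E\Xi|\le CT/N$. Take an independent copy $(O_i')$ of the sample and independent symmetric signs $\sigma_i$. Let $\Xi^\sigma$ use $O_i$ when $\sigma_i=1$ and $O_i'$ otherwise, and set $W_\theta=\Xi^\sigma(\theta)-\Xi^{-\sigma}(\theta)$. Jensen's inequality gives

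$$\mathbb E\sup_\Theta|\Xi-\mathbb E\Xi|\le\mathbb E\sup_\Theta|W_\theta|.$$

Condition on both samples. Then $W$ is a symmetric process. Let $\bar P_t$ be the pooled empirical measure of market $t$. Flipping $\sigma_i$ changes $\Xi^\sigma(\theta)$ by

$$\pm\frac1N\int_0^1\big[\dot\Phi_t(O_i;\theta,P_\tau)-\dot\Phi_t(O_i';\theta,P_\tau)\big]d\tau,$$

where the interpolating measures satisfy $P_\tau\le2\bar P_t$ and do not depend on $\theta$. Define

$$P^i=\tfrac13(\bar P_t+\iota_{O_i}+\iota_{O_i'}),\qquad\varrho_i=P^i+\big(P^i_Y+m(P^i)\big)\otimes P^i_Z .$$

Every law of a pair $(j,z)$ that arises from condition 2 for the two kernels above is at most $C\varrho_i$. Let $G_i=\operatorname{diag}(\int X_j(z)X_j(z)'d\varrho_i,\ I_q)$. This matrix has bounded entries and depends on neither $\theta$ nor the signs. By conditions 1 and 2, flipping $\sigma_i$ changes $W_\theta-W_{\theta'}$ by at most $CN^{-1}\|\theta-\theta'\|_{G_i}$.

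McDiarmid's inequality states that a function of independent variables with bounded differences $c_i$ exceeds its mean by $u$ with probability at most $\exp(-2u^2/\sum c_i^2)$. The increments of $W$ therefore have sub-Gaussian norm at most $CN^{-1/2}\|\theta-\theta'\|_{\bar G}$, where $\bar G=N^{-1}\sum_iG_i$.

Talagrand's comparison inequality (Vershynin, 2018, Corollary 8.6.3) concerns a centered process on $\mathcal T\subset\mathbb R^d$ whose increments have sub-Gaussian norm at most $a\|u-u'\|_2$. It bounds the expected supremum by $Ca\,\mathbb E\sup_{u\in\mathcal T}g'u$, where $g\sim N(0,I_d)$. Apply it to $\mathcal T=\bar G^{1/2}\Theta$. Using symmetry, $\mathbb E|W_{\theta_0}|\le CN^{-1/2}$ and $\sup_\Theta\|\theta\|_1\le C$, we obtain

$$\mathbb E\sup_\Theta|W_\theta|\le CN^{-1/2}\big(1+\mathbb E\|\bar G^{1/2}g\|_\infty\big)\le C\sqrt{\log d/N}.$$

Finally, changing one observation changes $\sup_\Theta|\Xi|$ by at most $C/N$. A second application of McDiarmid's inequality proves (b). □

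### B.4 The Efficient Score

**Lemma 6.** *Let $\tilde\ell_t(\cdot;\theta)$ be the vector of centered kernels in Lemma 5 for the coordinates of $\nabla_\theta\Lambda$. Its coordinates are bounded and are $C$-Lipschitz in $\theta$ for the $l_1$-norm. Moreover, also when $\theta_0$ is on the boundary of $\Theta$,*
$$\tilde\ell_t(\cdot;\theta_0)=\tilde\ell_t,\qquad\nabla\mathcal K(\theta_0)=0,\qquad\nabla^2\mathcal K(\theta_0)=\mathcal I.$$

*Proof.* The bounds follow from Lemma 4. In Model F the true shares are positive. Thus $\delta(\theta)=\log m(P_t)+a(\theta,P_t)$ is a smooth curve, and $\delta(\theta_0)$ equals $\delta_{0t}$ up to a constant. In Model E, put $\delta(\theta)=\delta_{0t}$. Let $\ell(o;\theta)=\log s_y(z;\theta,\delta(\theta))$.

By the envelope theorem, the derivative of $\Lambda(\theta,\cdot)$ at $P_t$ in the direction $\iota_o-P_t$ is

$$\ell(o;\theta)-\int\ell(\cdot;\theta)\,dP_t$$

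plus a term free of $\theta$. Differentiating in $\theta$ shows that $\tilde\ell_t(\cdot;\theta)$ is the centered gradient of $\ell$.

Differentiate $\sum_ys_y(z;\theta,\delta(\theta))=1$ twice. This identity and its one-sided derivatives hold on all of $\Theta$. At $\theta_0$ they give

$$\int\nabla\ell\,dP_t=0,\qquad-\int\nabla^2\ell\,dP_t=\int\nabla\ell\,\nabla\ell'\,dP_t .$$

In Model F, $\nabla\ell$ is the score for $\theta$ plus a linear combination of the scores for $\delta$. Differentiate the first-order condition $\int\nabla_\delta\log s_y(z;\theta,\delta(\theta))\,dP_t=0$ at $\theta_0$ and use the information identity. This shows that $\nabla\ell$ is orthogonal to the scores for $\delta$. Hence $\nabla\ell(\cdot;\theta_0)=\tilde\ell_t$ in both models. Summing over markets proves the two statements about $\mathcal K$. □
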